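\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[The Worst Case for Involvement Paradoxes]{A Short Proof of the Worst-Case Bound for Involvement Paradoxes under Single Transferable Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose $S\ge 2$ seats are filled by the Scottish form of single transferable vote, with ties broken in a fixed order, and we add ballots which rank the $S$ winners at the top. McCune showed that at least one winner keeps a seat, and that the top $S-1$ candidates on the added ballots can be replaced by the bottom $S-1$. We give short proofs of both statements. For the second, one construction with $2S$ candidates and partial ballots works for every $S\ge2$, needs only one added ballot, and is decided after at most two transfers. For $S\ge 3$ we also give a short construction with complete ballots and $2S-1$ candidates, in which $2(S-1)^2$ ballots are added.
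\end{abstract}

\maketitle

\section{Introduction}

Suppose you are the last voter to reach the polls in an election for a ten-seat council, and the ballots already cast would elect your ten favorite candidates. How much harm can you do by voting honestly? Under single transferable vote (STV), your ballot can unseat your nine favorites and hand their seats to the nine candidates you like least. It cannot unseat all ten.

For a bloc of identical new voters, this is the worst-case theorem of McCune \cite[Propositions 1 and 2]{McCune}. Much of his proof goes into building an election with $S$ seats in which $S-1$ winners are replaced. He treats $S=2$ separately. For $S>2$ he uses $(S+1)10^S$ voters and follows a chain of eliminations in which many vote totals must stay approximately equal. In this article we show that no such chain is needed: using partial ballots, which McCune's model allows, we arrange for a single transfer to decide all $S-1$ contested seats. The resulting election has $6S^2+S-6$ voters, covers every $S\ge2$, and is overturned by one more voter. We also shorten the proof that some winner survives, and show separately that partial ballots can be avoided.

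\section{Preliminaries}

We use the setting of \cite{McCune}. A \emph{ballot} is a strict ranking of some or all of the candidates, written $A\succ B\succ\cdots$; it is \emph{complete} if it ranks all of them, and a \emph{bullet vote} if it ranks only one. An \emph{election} $(P,S)$ consists of a collection $P$ of ballots, called a \emph{preference profile}, and a number $S$ of seats. If $P$ contains $V$ ballots then the \emph{quota} is
\[q=\left\lfloor \frac{V}{S+1}\right\rfloor+1, \qquad\text{so that}\qquad V<(S+1)q.\]

STV finds the winner set $W(P,S)$ as follows. A candidate is \emph{hopeful} until she is elected or eliminated. Each ballot starts with weight 1 and is held by its first choice, and a candidate's \emph{total} is the weight she holds. A round begins by electing every hopeful candidate whose total is at least $q$. The count stops if $S$ candidates have been elected. It also stops if there are exactly as many hopeful candidates as empty seats, in which case they are all elected. Otherwise one transfer is made.
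\begin{itemize}
\item If an elected candidate has a total $T>q$ (we take the largest such total), each ballot she holds passes on the fraction $(T-q)/T$ of its weight. She thus gives up her \emph{surplus} $T-q$ and keeps $q$.
\item If there is no surplus, a hopeful candidate with the smallest total is eliminated, and her ballots pass on all of their weight.
\end{itemize}
Weight passed on goes to the highest-ranked hopeful candidate on the ballot, and is lost if there is none. As in \cite{McCune}, surpluses are divided exactly, without the rounding of an official count. Ties are set aside in \cite{McCune}; we break them by a fixed order of the candidates. The winners in our constructions do not depend on that order.

\begin{example}\label{ex}
Let $S=3$ and take the 51 ballots at the top of Table \ref{ex-table}. The quota is 13, so $X$ is elected at once with no surplus. When $D$ is eliminated her ballots skip $X$ and lift $A_1$ and $A_2$ above $B_1$ and $B_2$. The winners are $X$, $A_1$, and $A_2$.

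Now add the ballot $A_1\succ A_2\succ X\succ D\succ B_1\succ B_2$. The quota becomes 14, so $X$ is still hopeful when $D$ is eliminated. This time $D$'s ballots go to $X$, who keeps most of their weight. The winners are $X$, $B_1$, and $B_2$.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c|c|c|c}
Num. Voters & 13 & 3 & 3 & 7 & 7 & 9 & 9\\
\hline
1st choice & $X$ & $D$ & $D$ & $A_1$ & $A_2$ & $B_1$ & $B_2$\\
2nd choice & $B_1$ & $X$ & $X$ & & & & \\
3rd choice & & $A_1$ & $A_2$ & & & & \\
\end{tabular}

\vspace{.15in}

\begin{tabular}{c|cc}
\multicolumn{3}{c}{Quota $=13$}\\
\hline
Cand. & \multicolumn{2}{c}{Votes by Round}\\
\hline
$X$ & \textbf{13} & \\
$D$ & 6 & \\
$A_1$ & 7 & 10\\
$A_2$ & 7 & 10\\
$B_1$ & 9 & 9\\
$B_2$ & 9 & 9\\
\hline
\end{tabular}
\qquad
\begin{tabular}{c|ccc}
\multicolumn{4}{c}{Quota $=14$}\\
\hline
Cand. & \multicolumn{3}{c}{Votes by Round}\\
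\hline
$X$ & 13 & \textbf{19} & \\
$D$ & 6 & & \\
$A_1$ & 8 & 8 & 8.79\\
$A_2$ & 7 & 7 & 7.79\\
$B_1$ & 9 & 9 & 12.42\\
$B_2$ & 9 & 9 & 9\\
\hline
\end{tabular}

\vspace{.1in}
\caption{(Top) The profile of Example \ref{ex}. (Bottom) The opening rounds of the count without (left) and with (right) the added ballot, to two decimal places. A bold total has reached quota.}
\label{ex-table}
\end{table}

The new voter has defeated her first choice and elected her last, so the example shows both of the following paradoxes.

\begin{definition}
A \textbf{paradox of positive involvement} occurs when a winner becomes a loser after the addition of ballots which rank her first. A \textbf{paradox of negative involvement} occurs when a loser becomes a winner after the addition of identical ballots which rank her last.
\end{definition}

For these paradoxes in single-winner elections, see \cite{FB, HP}. We know of no proof of the multiwinner worst-case theorem other than McCune's, but the ingredients of ours have appeared before. Raising the quota so that a candidate is elected one round late is the mechanism of McCune's own example for $S=2$; our observation is that it can decide any number of seats at once. That a ballot keeps its full weight by skipping an elected candidate is the basis of the strategy known as Woodall free riding (see \cite{LJ}). Graham-Squire, Jones, and McCune \cite[Propositions 3.3 and 3.4]{GJM} use bullet votes, as we do, to let one transfer settle a contest between two groups of candidates. They study the removal of bullet votes for a candidate who wins when those votes are present, whereas here the first choice of the extra voters must lose when they take part. The idea of dividing an eliminated candidate's votes evenly among a rival group, which we use in Section \ref{complete-section}, appears in \cite{BFKNST} and in \cite{McCune}.

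\section{Worst-Case Scenarios}

In Example \ref{ex} only one winner survives. Could there be none? The first proposition says no. It is \cite[Proposition 1]{McCune}, except that the added ballots need not be identical. Like McCune, we compare the two counts and then count votes, but one pigeonhole step replaces his separate cases.

\begin{prop}\label{upper}
Let $(P,S)$ be an election, and form $P'$ by adding to $P$ any ballots which each rank the members of $W(P,S)$, in some order, in the top $S$ positions. Then $W(P,S)\cap W(P',S)\neq\emptyset$.
\end{prop}

\begin{proof}
Write $W$ and $W'$ for the two winner sets, and suppose they are disjoint. Let $P$ have $V$ ballots and quota $q$; the quota of $P'$ is at least $q$. While some member of $W$ is hopeful, no weight from an added ballot can reach a candidate outside $W$.

Run the two counts side by side until the first round in which $P$ elects someone. Before that round $P$ only eliminates candidates outside $W$, and $P'$ makes the same eliminations. Indeed, the candidates outside $W$ have the same totals in both counts, all below $q$, while the members of $W$ have totals at least as large in $P'$ and by assumption are not elected there. If only the members of $W$ now remain then $W'=W$, a contradiction. So some $C\in W$ now holds at least $q$ of the original ballots, in both counts.

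Continue the count of $P'$. As long as $C$ is hopeful she keeps these ballots, so the $S$ members of $W'$ hold at most $V-q<Sq$ votes between them. One of them therefore has fewer than $q$ votes, and so is still hopeful and trails $C$. Hence $C$ cannot be eliminated, nor can the members of $W'$ all reach quota while she is hopeful. Thus $C$ is elected, a contradiction.
\end{proof}

The second proposition shows that the bound is attained, and in the worst way for the new voters. It is \cite[Proposition 2]{McCune}, with the further conclusion that one added ballot is enough.

\begin{prop}\label{lower}
For every $S\ge2$ there are a profile $P$ and a collection $\mathcal B$ of identical complete ballots such that, if $P'$ is $P$ together with $\mathcal B$, then
\begin{enumerate}
\item the top $S$ candidates on the ballots in $\mathcal B$ form $W(P,S)$;
\item exactly one of them is in $W(P',S)$, namely the one in position $S$;
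\item the bottom $S-1$ candidates on the ballots in $\mathcal B$ are all in $W(P',S)$.
\end{enumerate}
With partial ballots allowed in $P$, we can take $\mathcal B$ to be a single ballot.
\end{prop}

Table \ref{ex-table} shows the case $S=3$ of the construction.

\begin{proof}
Let $m=S-1$. The candidates are $X$, $D$, $A_1,\dots,A_m$, and $B_1,\dots,B_m$. The profile $P$ has $6m+1$ ballots $X\succ B_1$ and, for each $i=1,\dots,m$,
\begin{itemize}
\item $3$ ballots $D\succ X\succ A_i$,
\item $3m+1$ bullet votes for $A_i$,
\item $3m+3$ bullet votes for $B_i$.
\end{itemize}
The added ballot is
\[A_1\succ\dots\succ A_m\succ X\succ D\succ B_1\succ\dots\succ B_m.\]
Since $P$ has $(6m+1)+m(6m+7)=(m+2)(6m+1)-1$ ballots, the quota is $6m+1$ for $P$ and $6m+2$ for $P'$. Both exceed $3m+3$. In both counts $D$ starts alone in last place, with $3m$ votes.

In $P$, candidate $X$ is elected at once with no surplus. Then $D$ is eliminated, and her ballots skip $X$ and raise each $A_i$ to $3m+4$. No ballot can move to another candidate after this. The $B_i$ stay at $3m+3$, below quota and behind every $A_j$, so
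\[W(P,S)=\{X,A_1,\dots,A_m\}.\]

In $P'$, nobody starts at quota. So $D$ is eliminated, and her ballots elect $X$ with $9m+1$ votes. Of the surplus $3m-1$, each $A_i$ receives
\[3\cdot\frac{3m-1}{9m+1}<1.\]
After this only the added ballot can move to another candidate. The $A_i$ therefore always have fewer than $(3m+1)+1+1=3m+3$ votes. They stay below quota and behind every $B_j$, so
\[W(P',S)=\{X,B_1,\dots,B_m\}.\]
Comparing the two winner sets with the added ballot gives (1)--(3).
\end{proof}

This completes the proof of McCune's theorem.

\section{Complete Ballots and Fewer Candidates}\label{complete-section}

McCune's elections have two features which his theorem does not require: all ballots are complete, and there are only $2S-1$ candidates when $S\ge3$ (and four when $S=2$). No smaller number than $2S-1$ is possible, since the two winner sets share just one member. Do these features call for a long proof?

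For $S=2$ they come for free. The profile above has four candidates, and each count is decided before any unlisted preference can matter, so its ballots may be completed arbitrarily. For $S\ge3$ we follow McCune's plan of using the quota to shrink a surplus, but we choose a symmetric profile in which the leading candidates stay exactly level.

\begin{prop}\label{complete}
For every $S\ge3$, conditions (1)--(3) of Proposition \ref{lower} can be met with $2S-1$ candidates, all ballots complete, and $|\mathcal B|=2(S-1)^2$.
\end{prop}

\begin{proof}
Let $m=S-1\ge2$ and $b=2m^2+2m-1$. The candidates are $X$, $A_1,\dots,A_m$, and $B_1,\dots,B_m$. For each of the $m^2$ pairs $(i,j)$, the profile $P$ has
\begin{itemize}
\item $b+4m$ ballots beginning $X\succ A_i\succ B_j$,
\item $b$ ballots beginning $B_j\succ A_i$,
\end{itemize}
completed arbitrarily. Let $\mathcal B$ consist of $2m^2$ ballots
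\[A_1\succ\dots\succ A_m\succ X\succ B_1\succ\dots\succ B_m.\]
The number of ballots in $P$ is $V=m^2(2b+4m)=4m^3(m+2)-2m^2$. So the quota of $P'$ is $4m^3+1$, while that of $P$ is less than $4m^3$ because $2m^2>m+2$.

In either count each $B_j$ starts with $mb<V/(2m)\le V/(m+2)$ votes, and the first round elects only $X$, with $m^2b+4m^3$ votes. If the quota is $q$, her surplus gives each $A_i$ exactly $mb+(4m^3-q)/m$ votes.

In $P$ the $A_i$ are now level and ahead of the $B_j$. Eliminating a $B_j$ adds $b$ votes to every $A_i$ and none to anyone else, so this remains true. The $A_i$ are therefore elected together, either on reaching quota or when no $B_j$ is left. Thus $W(P,S)=\{X,A_1,\dots,A_m\}$.

In $P'$ each $A_i$ receives $mb-1/m$ votes. Candidate $A_1$ also holds the added ballots, but her total is less than $mb+2m^2<4m^3$, so she is below quota. Hence some $A_i$ with $i\ge2$ is eliminated. This adds $b-1/m^2>2m^2$ votes to every $B_j$ and none to anyone else, leaving the $B_j$ level and ahead even of $A_1$. Each further elimination among $A_2,\dots,A_m$ does the same, and $A_1$ can be eliminated only after all of these. The $B_j$ are therefore elected together, either on reaching quota or when no $A_i$ is left. Thus $W(P',S)=\{X,B_1,\dots,B_m\}$, and (1)--(3) follow.
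\end{proof}

\section{Conclusion}

Both halves of the worst-case theorem come from the quota. Voters who rank the winners on top cannot unseat all of them, because once a winner holds the original quota, too few original ballots remain for $S$ rivals to match her. They can unseat all but one, because raising the quota by a single vote changes whether a set of ballots skips a winner or is mostly spent on her, and every other seat can be made to depend on those ballots.

\begin{thebibliography}{9}

\bibitem{BFKNST} R. Bredereck, P. Faliszewski, A. Kaczmarczyk, R. Niedermeier, P. Skowron, and N. Talmon (2017). Robustness among multiwinner voting rules. arXiv:1707.01417.

\bibitem{FB} P. C. Fishburn and S. J. Brams (1983). Paradoxes of preferential voting. \emph{Mathematics Magazine} \textbf{56}(4): 207--214.

\bibitem{GJM} A. Graham-Squire, M. I. Jones, and D. McCune (2024). New fairness criteria for truncated ballots in multi-winner ranked-choice elections. arXiv:2408.03926.

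\bibitem{HP} W. H. Holliday and E. Pacuit (2021). Measuring violations of positive involvement in voting. arXiv:2106.11502.

\bibitem{LJ} A. Lieberman and M. I. Jones (2026). Strategic voting axioms for multiwinner elections. arXiv:2609.37373.

\bibitem{McCune} D. McCune (2024). Single transferable vote and paradoxes of negative and positive involvement. arXiv:2406.20045.

\end{thebibliography}

\end{document}
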